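\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SPD}{\mathbb{P}^{n}_{++}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Rigidity Theorem for Riemannian\\ Polyak--\L{}ojasiewicz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear rate of the Riemannian AdaGrad-Norm method is proved for objectives that have a Lipschitz continuous gradient and satisfy the Polyak--\L{}ojasiewicz (PL) condition on the whole manifold. We describe the minimizers of these objectives on every homogeneous Riemannian manifold $M$. Writing $M=\R^k\times N$ with $k$ maximal, we show that each leaf $\R^k\times\{y\}$ contains a global minimizer. Hence, nonconstant objectives exist only if $k\geq1$, and isolated minimizers occur only in Euclidean space. On the manifold of $n\times n$ symmetric positive definite matrices, the global minimum is attained on every ray $\{sX:s>0\}$. There, the sets of minimizers of nonconstant $C^2$ objectives are, up to a bounded error, exactly the graphs on which $\ln\det X$ is a coarsely $\frac12$-H\"older function of the ray. We also give a local version: if the Hessian at a minimizer has rank at least two, then the best possible condition number on a ball of radius $R$ around it is of exact order $1+R/\sqrt n$.
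\end{abstract}

\noindent{\bf Key words:} Riemannian Optimization $\cdot$ Polyak--\L{}ojasiewicz Condition $\cdot$ Homogeneous Manifolds $\cdot$ Positive Definite Matrices\\
\noindent{\bf AMS subject classification:} 90C26 $\cdot$ 90C30 $\cdot$ 53C30 $\cdot$ 65K05

\section{Introduction}

\subsection{Motivation and Contributions}

We study the problem of minimizing a differentiable function $f$ over a complete Riemannian manifold $M$. For this problem, Bento, Grapiglia, Louzeiro and Zhang \cite{BGLZ} proposed \textsc{MAdaGrad}, a Riemannian version of AdaGrad-Norm. Their best complexity bound, of order $\log(\epsilon^{-1})$ when the initial gradient is large enough, rests on two global assumptions \cite[Theorem 4.7]{BGLZ}: the gradient is $L$-Lipschitz continuous, and $f$ satisfies the PL condition \cite{Polyak}
\[
f(x)-f^*\leq\frac1\mu\|\grad f(x)\|^2,\qquad x\in M.
\]
The examples in \cite{BGLZ} are defined on the manifold $\SPD$ of symmetric positive definite (SPD) matrices, with the affine-invariant metric. One is the Karcher mean objective, whose gradient is not globally Lipschitz continuous. The others, a quadratic test function and a family of nonconvex quartic PL functions, are polynomials in $\ln\det X$. They can therefore be minimized by rescaling any starting matrix. This suggests the following question.
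\begin{center}
\emph{Which functions satisfy both assumptions? On $\SPD$, must they resemble\\ functions of the determinant?}
\end{center}

We answer this question in terms of the set $S$ of global minimizers. Our setting is that of homogeneous manifolds, which include all symmetric spaces and all Lie groups with left-invariant metrics. Write such a manifold as a Riemannian product $\R^k\times N$ with $k$ as large as possible, and let $\kappa=2L/\mu$ be the condition number. Our contributions are the following.

\begin{enumerate}
\item[(a)] Every leaf $\R^k\times\{y\}$ contains a global minimizer (Theorem~\ref{thm:leaf}). If $f$ is $C^2$, then its Hessian has rank at most $k$ on $S$. A larger rank forces the condition number on a ball to grow at least linearly with the radius (Theorem~\ref{thm:rank}).
\item[(b)] If the rank equals $k$, then $S$ lies at bounded distance from the graph of a map $h:N\to\R^k$ with $\|h(y)-h(y')\|=\mathcal O(1+\sqrt{d(y,y')})$. Conversely, every such map arises in this way (Theorems~\ref{thm:graph} and~\ref{thm:converse}). For $k=1$, we classify the sets $S$ up to a bounded error without assuming that $f$ is $C^2$ (Theorem~\ref{thm:band}).
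\item[(c)] For $\SPD$ we have $k=1$, and the leaves are the rays. Thus, the two assumptions imply
\[
\min_{s>0}f(sX)=f^*\qquad\text{for every }X\in\SPD .
\]
This identity persists under the weaker bound $\|\hess f\|\leq L_0+L_1\|\grad f\|$, up to a threshold for $L_1$ of exact order $1/\sqrt n$. On a ball of radius $R$, a Hessian of rank two or more requires $\kappa$ of order $1+R/\sqrt n$, and this order is attained (Theorems~\ref{thm:spd} and~\ref{thm:sharp}).
\end{enumerate}
No convexity is assumed. These results do not affect the validity of the bounds in \cite{BGLZ}; they describe the problems to which the PL bound applies.

\subsection{Related Literature}

The closest work is that of Boumal, Criscitiello and Rebjock \cite{BCR}, who describe $C^\infty$ globally PL functions without a Lipschitz assumption on the gradient. On a contractible manifold, each of them has the form $f^*+\|\varphi\|^2$, where $\varphi$ is a submersion whose number of components is the codimension of $S$ \cite[Theorem 1.2]{BCR}. In that setting the restrictions on $S$ do not depend on the metric \cite[Theorem 1.5]{BCR}, and every codimension occurs on $\SPD$. We show that a Lipschitz gradient imposes metric restrictions. In particular, on $\SPD$ it leaves room for a single square. The local structure of $S$, which we use, is due to Rebjock and Boumal \cite{RB}.

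Hamilton and Moitra \cite[Theorem A.1]{HM} proved that a smooth, strongly convex function on a hyperbolic disk of radius $R$ has condition number $\Omega(R)$. Criscitiello and Boumal extended this to Hadamard manifolds with a negative upper curvature bound and to $\SPD$ \cite[Appendix I]{CB22}; see also \cite{CB23}. The bound for $\SPD$ follows by restricting the function to a hyperbolic plane. This is not available to us, since the PL condition is not inherited by submanifolds. In fact, the correct order for our larger class is $R/\sqrt n$. In Euclidean space, Masiha, Kiyavash and Thiran \cite[Theorem 2.1]{MKT} showed that a Lipschitz gradient and a global PL-type inequality with exponent below two force $f$ to be constant. We keep the usual exponent, and the obstruction comes from the manifold.

Several of our tools are classical. The control of gradient trajectories goes back to \L{}ojasiewicz \cite{Loj}; see also \cite{OV,BCR}. Lemmas~\ref{lem:bound} and~\ref{lem:spd} are elementary quantitative forms of the link between holonomy and splitting \cite{deRham}. The construction in Lemma~\ref{lem:phi} combines Riemannian convolution \cite{GW} with a dyadic gluing in the style of Whitney's extension theorem \cite[Chapter VI]{Stein}. The relaxed smoothness condition in (c) was introduced in \cite{ZHSJ}.

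\subsection{Contents}

Section~\ref{sec:prelim} fixes the notation and states two known results. In Section~\ref{sec:retraction}, we construct a retraction onto $S$ that moves the $N$-component by a bounded amount. Section~\ref{sec:structure} derives the structure theorems from it. Section~\ref{sec:spd} treats SPD matrices, with explicit constants.

\section{Preliminary}\label{sec:prelim}

Throughout, $M$ is a connected, finite-dimensional Riemannian manifold that is \emph{homogeneous}, meaning that its isometry group acts transitively. In particular, $M$ is complete. Open and closed balls are written $B(x,R)$ and $\bar B(x,R)$. For a curve $\gamma$, we write $\ell(\gamma)$ for its length and $P_\gamma$ for parallel transport along it.

We say that $\grad f$ is \emph{$L$-Lipschitz continuous} on an open set $U$ if
\begin{equation}\label{eq:lip}
\|P_\gamma\grad f(p)-\grad f(q)\|\leq L\,\ell(\gamma)
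\end{equation}
for each geodesic segment $\gamma\subset U$ from $p$ to $q$. By approximation with geodesic polygons, \eqref{eq:lip} then holds for all smooth curves in $U$. For $C^2$ functions, it is equivalent to $\|\hess f\|\leq L$ on $U$. The definition in \cite{BGLZ} has $d(p,q)$ in place of $\ell(\gamma)$. It implies ours, and the two agree on Hadamard manifolds such as $\SPD$.

A smooth function on $M$ is \emph{affine} if its gradient is parallel. These gradients form a vector space, whose dimension we denote by $k$. Choose affine functions $a_1,\ldots,a_k$ with orthonormal gradients, and let $N$ be their common zero set. The gradient flows of the $a_i$ are commuting isometries, and they identify $M$ with the Riemannian product
\[
M=\R^k\times N .
\]
No larger Euclidean factor exists, because its coordinates would be affine. Isometries permute the affine functions, so they preserve the directions tangent to each factor. Hence, $N$ is also homogeneous. We write points as $(z,y)$, call the sets $\R^k\times\{y\}$ \emph{leaves}, and decompose $\grad f=\grad_Ef+\grad_Nf$ into its components along $\R^k$ and $N$.

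\begin{lemma}[{\cite[Theorem 2.16 and Corollary 2.17]{RB}}]\label{lem:RB}
Suppose that $f$ is $C^2$ and satisfies the PL condition near a global minimizer $q$. Then, near $q$, the minimizers form a $C^1$ submanifold whose tangent space at $q$ is $\ker\hess f(q)$.
\end{lemma}

Homology is always taken with coefficients in $\mathbb Z_2$.

\begin{lemma}[{\cite[Chapter VI, Theorem 7.8]{Bredon}}]\label{lem:hom}
Let $F$ be a closed subset of an $m$-dimensional manifold $W$. Assign to a class in $H_m(W,W\setminus F)$ its images in $H_m(W,W\setminus\{p\})=\mathbb Z_2$, for $p\in F$. This identifies $H_m(W,W\setminus F)$ with the locally constant functions $F\to\mathbb Z_2$ of compact support.
\end{lemma}

If $F$ is compact, we denote by $[F]$ the class of the constant function $1$.

\section{A Retraction onto the Set of Minimizers}\label{sec:retraction}

Let $f:M\to\R$ be differentiable and attain its minimum value $f^*$. Define
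\[
S=\{x\in M: f(x)=f^*\},\qquad S_y=\{z\in\R^k:(z,y)\in S\}.
\]
We consider the following assumptions, which correspond to A1 and A5 in \cite{BGLZ}. They refer to all of $M$ unless a subset is specified.
\begin{mdframed}
\begin{itemize}
\item[\textbf{A1.}] The gradient of $f$ satisfies \eqref{eq:lip} with a constant $L>0$;
\item[\textbf{A2.}] $\|\grad f\|^2\geq\mu(f-f^*)$ with a constant $\mu>0$.
\end{itemize}
\end{mdframed}

\begin{lemma}\label{lem:bound}
There are constants $r,c>0$, depending only on $M$, with the following property. If a differentiable function $u$ has an $L$-Lipschitz continuous gradient on $B(x,r)$, then $\|\grad_Nu(x)\|\leq cL$.
\end{lemma}

\begin{proof}
Otherwise, for each integer $j\geq1$ there is a counterexample $(u_j,x_j)$ with $r=c=j$. After composing with isometries, all the $x_j$ equal one point $o$. Subtract an affine function from $u_j$ and divide by $\|\grad_Nu_j(o)\|$. Then $u_j(o)=0$, the vector $\grad u_j(o)$ has unit length and is tangent to $N$, and $\grad u_j$ is $(1/j)$-Lipschitz continuous on $B(o,j)$. Along a subsequence, $\grad u_j(o)$ converges to a unit vector $e$ tangent to $N$. If $\gamma$ is a minimal geodesic from $o$ to $p$ and $j>d(o,p)$, then
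\[
\|\grad u_j(p)-P_\gamma e\|\leq\|\grad u_j(o)-e\|+d(o,p)/j .
\]
Thus, $u_j$ converges in $C^1$ on compact sets to a function $u$ whose gradient is parallel along every geodesic. Each $u\circ\exp_p$ is a polynomial of degree at most one, so $u$ is smooth and affine. Its gradient must then be tangent to $\R^k$, which contradicts $\grad u(o)=e$.
\end{proof}

We fix such constants $r$ and $c$, and set
\[
v=2\sqrt{(f-f^*)/\mu},\qquad \kappa=2L/\mu,\qquad D=c\kappa .
\]
In this notation, A2 reads $\|\grad f\|\geq\mu v/2$. If A1 and A2 hold on $B(x,r)$, then Lemma~\ref{lem:bound} gives $\|\grad_Nf(x)\|\leq\mu D/2$. Consequently, at the point $x$,
\begin{align}
\|\grad_N(v^2)\|&\leq2D,\label{eq:across}\\
\|\grad_Ef\|^2&\geq\mu(f-f^*)-\frac{\mu^2D^2}{4}=\frac{\mu^2}{4}\,(v^2-D^2).\label{eq:along}
\end{align}
By \eqref{eq:along}, one can descend to the level $v=D$ without leaving a leaf. From there, the full gradient leads to $S$ along a path of length at most $D$. The next two lemmas show that this can be done continuously.

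\begin{lemma}\label{lem:flow}
Suppose that $\grad f$ is locally Lipschitz continuous on an open set $U$. Let $Z$ be either $\grad f$ or $\grad_Ef$, let $b\geq0$, and put $w=\sqrt{\max\{v^2-b^2,0\}}$. Assume that $\|Z\|\geq\mu w/2$ on $U$, and let $U_0=\{p:\bar B(p,w(p))\subset U\}$. Then the flow of $-w^2Z$ extends to a continuous map $\Phi:[0,\infty]\times U_0\to U$. For each $p\in U_0$, the path $s\mapsto\Phi_s(p)$ has length at most $w(p)$, and $w(\Phi_\infty(p))=0$.
\end{lemma}

\begin{proof}
The field $-w^2Z$ is locally Lipschitz continuous on $U$, and the zeros of $w$ are stationary points. By uniqueness, $w$ stays positive along every other trajectory. Since $\langle\grad f,Z\rangle=\|Z\|^2$, along such a trajectory we have
\[
w'=-\frac2\mu\,w\|Z\|^2\leq-w^2\|Z\|\leq-\frac\mu2\,w^3 .
\]
The speed of the trajectory is $w^2\|Z\|$, so the length of any arc is at most the decrease of $w$ along it. Hence, the trajectory of $p\in U_0$ remains in the compact set $\bar B(p,w(p))\subset U$ and exists for all $s\geq0$. The last inequality gives $w(\Phi_s(p))\leq(\mu s)^{-1/2}$. This also bounds the length remaining after time $s$. Therefore, $\Phi_s$ converges uniformly on $U_0$ as $s\to\infty$, and the claims follow.
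\end{proof}

\begin{lemma}\label{lem:retraction}
Suppose that, on an open set $U$, the gradient of $f$ is locally Lipschitz continuous, A2 holds, and \eqref{eq:along} holds for some number $D>0$. Put
\[
w=\sqrt{\max\{v^2-D^2,0\}},\qquad U'=\{p:\bar B(p,w(p)+D)\subset U\}.
\]
Then there is a continuous map $\Pi=(\Pi_E,\Pi_N):U'\to S\cap U$ with the following properties:
\begin{enumerate}
\item[i)] $\Pi$ fixes $S\cap U'$ pointwise, and
\begin{equation}\label{eq:move}
\|\Pi_E(z,y)-z\|\leq w(z,y)+D,\qquad d(\Pi_N(z,y),y)\leq D;
\end{equation}
\item[ii)] if $\bar B(y,D)\subset K\subset W\subset N$, where $K$ is compact, $W$ is open and $\{z\}\times W\subset U'$, then
\[
\Pi_N(z,\cdot):(W,W\setminus K)\to(N,N\setminus\{y\})
\]
sends $[K]$ to a nonzero class. In particular, $\Pi_N(z,y')=y$ for some $y'\in\bar B(y,D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi^1$ and $\Phi^2$ be given by Lemma~\ref{lem:flow} for $(Z,b)=(\grad_Ef,D)$ and $(Z,b)=(\grad f,0)$, respectively. Their hypotheses are \eqref{eq:along} and A2. For $p\in U'$, the point $\sigma(p)=\Phi^1_\infty(p)$ lies in the leaf of $p$, within distance $w(p)$ of $p$, and satisfies $v(\sigma(p))\leq D$. Hence, $\Phi^2$ is defined at $\sigma(p)$, and the corresponding path has length at most $D$. The map $\Pi=\Phi^2_\infty\circ\sigma$ satisfies item i).

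For item ii), let $\theta_s(y')$ be the $N$-component of $\Phi^2_s(\sigma(z,y'))$, where $s\in[0,\infty]$ and $y'\in W$. This is a homotopy from the inclusion $W\subset N$ to $\Pi_N(z,\cdot)$. Since $d(\theta_s(y'),y')\leq D$, each $\theta_s$ maps $W\setminus K$ into $N\setminus\{y\}$. By Lemma~\ref{lem:hom} and excision, the inclusion sends $[K]$ to a nonzero class. By homotopy invariance, so does $\Pi_N(z,\cdot)$. A map that omits $y$ induces zero on these relative groups. Thus, $y$ has a preimage, which lies in $\bar B(y,D)$ by \eqref{eq:move}.
\end{proof}

\section{Structure of the Set of Minimizers}\label{sec:structure}

We first show that $S$ meets every leaf, and then describe how $S_y$ varies with $y$.

\subsection{General Case}

\begin{theorem}\label{thm:leaf}
Suppose that A1 and A2 hold. Then every leaf contains a global minimizer. Moreover, for all $z\in\R^k$ and $y,y'\in N$,
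\begin{gather}
\frac{v(z,y)}{\sqrt\kappa}\leq\dist(z,S_y)\leq v(z,y)+2D,\label{eq:growth}\\
d_H(S_y,S_{y'})\leq2D+\sqrt{2D\,d(y,y')},\label{eq:holder}
\end{gather}
where $d_H$ is the Hausdorff distance in $\R^k$.
\end{theorem}

\begin{proof}
Integrating \eqref{eq:across} along a minimal geodesic of $N$, we get
\begin{equation}\label{eq:vsq}
v(z,y')^2\leq v(z,y)^2+2D\,d(y,y').
\end{equation}
Apply Lemma~\ref{lem:retraction} with $U=U'=M$. Given $(z,y)$, there is $y'\in\bar B(y,D)$ with $\Pi_N(z,y')=y$, so that $\Pi_E(z,y')\in S_y$. By \eqref{eq:vsq},
\[
w(z,y')\leq\sqrt{v(z,y)^2+D^2}\leq v(z,y)+D .
\]
Together with \eqref{eq:move}, this proves the second inequality in \eqref{eq:growth}. The gradient vanishes on $S$, so A1 gives $f(z,y)-f^*\leq\frac L2\dist(z,S_y)^2$, which is the first one. Finally, if $z\in S_y$ and $y'$ is arbitrary, then $v(z,y')\leq\sqrt{2D\,d(y,y')}$ by \eqref{eq:vsq}. Now \eqref{eq:holder} follows from \eqref{eq:growth} and symmetry.
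\end{proof}

\begin{corollary}\label{cor:exist}
Under A1 and A2, the set $S$ is connected. Moreover:
\begin{enumerate}
\item[i)] some nonconstant function on $M$ satisfies A1 and A2 if and only if $k\geq1$;
\item[ii)] some function with an isolated minimizer satisfies A1 and A2 if and only if $M=\R^k$.
\end{enumerate}
\end{corollary}

\begin{proof}
The set $S=\Pi(M)$ is connected. If $k=0$, the leaves are points, so $S=M$. If a minimizer is isolated, then it is the only one, so there is only one leaf. The function $f(z,y)=\|z\|^2$ proves both converses.
\end{proof}

A parallel vector field lies in the kernel of the Ricci tensor. Thus, $k=0$ whenever this tensor is nondegenerate, as it is on hyperbolic spaces and on the Heisenberg group.

In applications, A1 and A2 are often available only on a bounded region. The next result covers this situation.

\begin{theorem}\label{thm:rank}
Let $f$ be $C^2$, and let $q\in S$ satisfy $\rank\hess f(q)>k$. If A1 and A2 hold on $B(q,R)$, then
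\[
\kappa\geq\frac{R-r}{3c}.
\]
In particular, if $f$ is $C^2$ and satisfies A1 and A2 on $M$, then $S$ is a connected $C^1$ submanifold of codimension at most $k$.
\end{theorem}

\begin{proof}
Suppose that $R-r>3D$, and choose $\delta>0$ with $3D+2\delta<R-r$. Inequalities \eqref{eq:across} and \eqref{eq:along} hold on $U=B(q,R-r)$. Write $q=(z,y)$ and let $W=B(y,D+\delta)\subset N$. For $y'\in W$, inequality \eqref{eq:across} gives $v(z,y')^2\leq2D(D+\delta)$, and so $w(z,y')\leq D+\delta$. It follows that
\[
\bar B\big((z,y'),\,w(z,y')+D\big)\subset\bar B(q,3D+2\delta)\subset U,
\]
that is, $\{z\}\times W\subset U'$. The set $\Pi(\{z\}\times W)$ is connected and contains $q$, so it lies in the component $S^0$ of $S\cap U$ through $q$. By Lemma~\ref{lem:retraction} ii), applied at each point of $B(y,\delta)$, its projection to $N$ contains $B(y,\delta)$.

On the other hand, Lemma~\ref{lem:RB} shows that $S^0$ is a $C^1$ manifold of dimension $\dim M-\rank\hess f(q)<\dim N$. Its projection therefore has measure zero in $N$, a contradiction. The last assertion follows by letting $R\to\infty$ and using Lemma~\ref{lem:RB} and Corollary~\ref{cor:exist}.
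\end{proof}

The quartic functions in \cite[Section 4.3.1]{BGLZ} have unbounded Hessians. However, for each $L_1>0$ and a suitable $L_0$, they satisfy the following relaxation of A1.
\begin{mdframed}
\begin{itemize}
\item[\textbf{A3.}] $f$ is $C^2$ and $\|\hess f\|\leq L_0+L_1\|\grad f\|$, with $L_0>0$ and $L_1\geq0$.
\end{itemize}
\end{mdframed}

\begin{theorem}\label{thm:relaxed}
Suppose that A2 and A3 hold, with $cL_1e^{rL_1}\leq1/2$. Then every leaf contains a global minimizer.
\end{theorem}

\begin{proof}
Along a unit-speed geodesic, the function $\lambda=L_0+L_1\|\grad f\|$ satisfies $|\lambda'|\leq L_1\lambda$ almost everywhere. Hence, $\|\hess f\|\leq e^{rL_1}\lambda(x)$ on $B(x,r)$. With $G=cL_0e^{rL_1}$, Lemma~\ref{lem:bound} yields $\|\grad_Nf\|\leq G+\frac12\|\grad f\|$ on $M$. Therefore,
\[
\|\grad_Ef\|^2\geq\frac12\|\grad f\|^2-2G^2\geq\frac\mu2(f-f^*)-2G^2 .
\]
Thus, A2 and \eqref{eq:along} hold with $\mu/2$ in place of $\mu$ and with a sufficiently large $D$. The conclusion follows from Lemma~\ref{lem:retraction} ii) with $U=M$.
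\end{proof}

\subsection{Maximal Rank Case}

We call a map $h$ from $N$ to a Euclidean space \emph{coarsely $\frac12$-H\"older} if, for some $H>0$,
\begin{equation}\label{eq:coarse}
\|h(y)-h(y')\|\leq H\big(1+\sqrt{d(y,y')}\big),\qquad y,y'\in N.
\end{equation}

\begin{theorem}\label{thm:graph}
Suppose that A1 and A2 hold, $f$ is $C^2$, and $\hess f$ has rank $k$ at a minimizer. Then each $S_y$ has diameter at most $2D$. Consequently, any choice of points $h(y)\in S_y$ satisfies
\begin{gather}
\|h(y)-h(y')\|\leq4D+\sqrt{2D\,d(y,y')},\label{eq:h}\\
\|z-h(y)\|-4D\leq v(z,y)\leq\sqrt\kappa\,\|z-h(y)\|.\label{eq:normal}
\end{gather}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:RB} and Corollary~\ref{cor:exist}, $S$ is a manifold of dimension $m=\dim N$. Let $\Pi:M\to S$ be the map of Lemma~\ref{lem:retraction}. Fix $(z,y)\in S$ and define
\[
K=\bar B(y,2D),\qquad F=S\cap\big(\R^k\times\bar B(y,D)\big),\qquad F_0=S_y\times\{y\}.
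\]
By \eqref{eq:move}, $\Psi=\Pi(z,\cdot)$ is a map of pairs $(N,N\setminus K)\to(S,S\setminus F)$. By Lemma~\ref{lem:hom}, the class $\beta=\Psi_*[K]$ is a locally constant function $F\to\mathbb Z_2$. It vanishes at each point outside $\Psi(N)$.

The projection $(S,S\setminus F_0)\to(N,N\setminus\{y\})$ sends the class $\beta|_{F_0}$ to a nonzero class, by Lemma~\ref{lem:retraction} ii). Hence, $\beta=1$ at some point of $F_0$. Any two points of $F_0$ are joined by a segment in the leaf, and $\Pi$ maps this segment to a path in $F$ with the same endpoints. Therefore, $\beta=1$ on all of $F_0$, and $F_0\subset\Psi(N)$.

It follows that each $z'\in S_y$ equals $\Pi_E(z,y')$ for some $y'\in\bar B(y,D)$. Since $v(z,y)=0$, inequality \eqref{eq:vsq} gives $w(z,y')\leq D$. Then \eqref{eq:move} gives $\|z'-z\|\leq2D$. Combining this with \eqref{eq:holder} and \eqref{eq:growth}, we obtain \eqref{eq:h} and \eqref{eq:normal}.
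\end{proof}

We now turn to the converse. The obvious candidate $\|z-h(y)\|^2$ does not work, because its Hessian is unbounded in $z$ wherever $\hess h\neq0$. We therefore replace $h$ by flatter and flatter approximations as $z$ moves away from the graph.

\begin{lemma}\label{lem:phi}
Suppose that $h:N\to\R$ satisfies \eqref{eq:coarse}. Then there are a constant $\Gamma$, depending only on $H$ and $N$, and $C^\infty$ functions $h_0:N\to\R$ and $\varphi:\R\times N\to\R$ such that
\[
|h_0-h|\leq\Gamma,\qquad\varphi(h_0(y),y)=0,\qquad\partial_t\varphi(t,y)\geq\tfrac12,
\]
and such that $\|\grad\varphi\|$ and $|\varphi|\,\|\hess\varphi\|$ are bounded.
\end{lemma}

\begin{proof}
The case in which $N$ is a point is trivial. Otherwise, we proceed in two steps.
\\[0.2cm]
\noindent\textbf{Step 1:} Approximation at each scale.
\\[0.2cm]
For integers $j\geq0$, let $g_j(y)=\inf_{y'}\{h(y')+2^{-j}d(y,y')\}$. Since $H\sqrt d-2^{-j}d\leq H^22^j/4$ for all $d\geq0$, we have
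\[
h-H-H^22^j/4\leq g_j\leq h,
\]
and $g_j$ is $2^{-j}$-Lipschitz continuous. Fix $\iota>0$ below the injectivity radius of $N$. Let $J(y,y')\geq0$ be a smooth function of $d(y,y')^2$ that vanishes for $d(y,y')\geq\iota$. By homogeneity, we can arrange that $\int J(y,y')\,dy'=1$ for all $y$. The smooth function $h_j(y)=\int J(y,y')g_j(y')\,dy'$ satisfies $|h_j-g_j|\leq\iota2^{-j}$. For $i=1,2$, its covariant derivatives are
\[
\nabla^ih_j(y)=\int\nabla_y^iJ(y,y')\,\big(g_j(y')-g_j(y)\big)\,dy',
\]
and $\int\|\nabla^i_yJ(y,y')\|\,dy'$ does not depend on $y$. Thus, for some $\Gamma=\Gamma(H,N)>0$,
\begin{equation}\label{eq:hj}
|h_j-h|\leq\Gamma2^j,\qquad\|\grad h_j\|+\|\hess h_j\|\leq\Gamma2^{-j}.
\end{equation}
\noindent\textbf{Step 2:} Gluing the scales.
\\[0.2cm]
Take a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $[-1,1]$, $\chi=1$ outside $(-2,2)$ and $|\chi'|\leq2$. With $\Lambda=24\Gamma$, define
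\[
\chi_j(t,y)=\chi\left(\frac{t-h_j(y)}{\Lambda2^j}\right),\qquad\Delta_j=h_{j+1}-h_j,\qquad\varphi=t-h_0-\sum_{j\geq0}\chi_j\Delta_j .
\]
Since $h$ is locally bounded, \eqref{eq:hj} shows that the sum is locally finite. So $\varphi$ is smooth. At $t=h_0(y)$ we have $|t-h_j(y)|\leq2\Gamma2^j$ for all $j$, and hence $\varphi=0$.

Fix a point $(t,y)$, and let $i\geq0$ be the least integer with $|t-h(y)|\leq3\Lambda2^i$. By \eqref{eq:hj}, we have $|t-h_j(y)|>2\Lambda2^j$ for $j<i$, and $|t-h_j(y)|<\Lambda2^j$ for $j\geq i+2$. Near this point, the sum therefore telescopes to
\[
\varphi=t-h_i-\chi_i\Delta_i-\chi_{i+1}\Delta_{i+1}.
\]
As $|\Delta_j|\leq3\Gamma2^j$, we obtain $|\partial_t\varphi-1|\leq12\Gamma/\Lambda=1/2$. Moreover, \eqref{eq:hj} gives
\[
\|\grad\chi_j\|=\mathcal O(2^{-j}),\qquad\|\hess\chi_j\|=\mathcal O(4^{-j}),\qquad\|\grad\Delta_j\|+\|\hess\Delta_j\|=\mathcal O(2^{-j}),
\]
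with constants depending only on $\Gamma$ and $\chi$. By the product rule, at $(t,y)$ we have $|\varphi|=\mathcal O(2^i)$, $\|\grad\varphi\|=\mathcal O(1)$ and $\|\hess\varphi\|=\mathcal O(2^{-i})$. This proves the lemma.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $h:N\to\R^k$ be coarsely $\frac12$-H\"older. Then there is a $C^\infty$ function $f$ satisfying A1 and A2 whose set of minimizers is the graph of a smooth map at bounded distance from $h$. Its Hessian has rank $k$ on this graph.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:phi} to each component of $h$, obtaining $\varphi_1,\ldots,\varphi_k$, and let $f(z,y)=\sum_{i=1}^k\varphi_i(z_i,y)^2$. The Hessian
\[
\hess f=2\sum_{i=1}^k\big(d\varphi_i\otimes d\varphi_i+\varphi_i\hess\varphi_i\big)
\]
is bounded, so A1 holds. Since $\partial_t\varphi_i\geq1/2$, the zero set of $f$ is the required graph, and the Hessian has rank $k$ there. For the same reason, $\|\grad f\|^2\geq\sum_i4\varphi_i^2(\partial_t\varphi_i)^2\geq f$. Thus, A2 holds with $\mu=1$.
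\end{proof}

Taking a component of $h$ equal to $\sqrt{d(\cdot,y_0)}$, we see that the exponent $1/2$ in \eqref{eq:holder} and \eqref{eq:h} cannot be lowered when $k\geq1$ and $N$ is noncompact.

\subsection{One-Dimensional Case}

For $k=1$, no second derivatives are needed. We call a subset of $\R\times N$ a \emph{band} if it has the form $\{(t,y):h^-(y)\leq t\leq h^+(y)\}$, where $h^-\leq h^+$ and each $h^\pm$ is either coarsely $\frac12$-H\"older or identically $\pm\infty$.

\begin{theorem}\label{thm:band}
Suppose that $k=1$. If A1 and A2 hold, then $S$ is within Hausdorff distance $3D$ of a band. Conversely, every band is at finite Hausdorff distance from the set of minimizers of a function satisfying A1 and A2.
\end{theorem}

\begin{proof}
By \eqref{eq:holder}, the functions $h^-(y)=\inf S_y$ and $h^+(y)=\sup S_y$ define a band, and it contains $S$. If $(t,y)$ is in the band but not in $S$, then $t$ lies between two points of $S_y$. On the interval between them, $f(\cdot,y)$ attains its maximum at an interior point. There $\grad_Ef=0$, so $v\leq D$ by \eqref{eq:along}. Hence, $v(t,y)\leq D$, and \eqref{eq:growth} gives $\dist(t,S_y)\leq3D$.

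Conversely, consider a band whose finite boundary functions satisfy \eqref{eq:coarse} with a common $H$. Apply Lemma~\ref{lem:phi} to $h^\pm\pm\Gamma$. This gives functions $\varphi^\pm$ and $h_0^\pm$ with $h_0^-\leq h^-\leq h^+\leq h_0^+$ and $|h_0^\pm-h^\pm|\leq2\Gamma$. Let
\[
f=\max\{\varphi^+,0\}^2+\min\{\varphi^-,0\}^2,
\]
omitting a term if the corresponding $h^\pm$ is infinite. The zero set of $f$ is the band bounded by $h_0^-$ and $h_0^+$. The gradient of each term is locally Lipschitz continuous. Its covariant derivative along any unit-speed geodesic is bounded almost everywhere by $2\|\grad\varphi^\pm\|^2+2|\varphi^\pm|\,\|\hess\varphi^\pm\|$, so A1 holds. At each point at most one term is nonzero, and a vanishing term has vanishing gradient. Thus, $\|\grad f\|^2\geq f$, as in the proof of Theorem~\ref{thm:converse}.
\end{proof}

\section{PL Functions on SPD Matrices}\label{sec:spd}

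Let $n\geq2$, and equip $\SPD$ with the metric $\langle U,V\rangle_X=\tr(X^{-1}UX^{-1}V)$. The congruences $X\mapsto AXA^T$ form a transitive group of isometries, and the geodesics through $I$ are the curves $e^{sV}$; see \cite[Chapter 6]{Bhatia}. The covariant derivative of a field $V(s)$ along a curve $X(s)$ is
\begin{equation}\label{eq:cov}
V'-\tfrac12\big(X'X^{-1}V+VX^{-1}X'\big).
\end{equation}
With $N=\{Y\in\SPD:\det Y=1\}$, the map $(t,Y)\mapsto e^{t/\sqrt n}\,Y$ is an isometry from $\R\times N$ onto $\SPD$. Here $t=\ln\det X/\sqrt n$, and the lines $\R\times\{Y\}$ are the rays of the cone.

\begin{lemma}\label{lem:spd}
For this product, the conclusion of Lemma~\ref{lem:bound} holds with $r=5$ and $c=4\sqrt n$. In particular, $k=1$.
\end{lemma}

\begin{proof}
Congruences map rays to rays. So we may assume that $x=I$ and $\grad u(I)=\diag(\lambda_1,\ldots,\lambda_n)$, where $\lambda_1$ is the largest entry and $\lambda_2$ is the smallest. Let $\Sigma$ and $\Omega$ be zero outside the leading $2\times2$ block, where they equal, respectively,
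\[
\begin{pmatrix}\sqrt5&0\\0&-\sqrt5\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&3\\-3&0\end{pmatrix}.
\]
Put $A(s)=e^{s(\Sigma+\Omega)}e^{-s\Omega}$ and $X(s)=A(s)A(s)^T$ for $s\in[0,\pi/2]$. The matrix $A^{-1}A'=e^{s\Omega}\Sigma e^{-s\Omega}$ is symmetric. By \eqref{eq:cov}, it follows that $A(s)VA(s)^T$ is parallel along $X$ for each symmetric $V$. Moreover, $X$ has speed $2\|\Sigma\|_F=2\sqrt{10}$.

The leading block of $\Sigma+\Omega$ has square $-4I$. Hence, $A(\pi/2)$ is a rotation by a right angle in the first two coordinates. Thus, $X$ is a loop of length $\pi\sqrt{10}<10$, contained in $B(I,5)$, and parallel transport around it exchanges $\lambda_1$ and $\lambda_2$. From \eqref{eq:lip} we get $\sqrt2(\lambda_1-\lambda_2)\leq\pi\sqrt{10}\,L$. Since $\grad_Nu(I)$ is the traceless part of $\grad u(I)$,
\[
\|\grad_Nu(I)\|\leq\Big\|\grad u(I)-\frac{\lambda_1+\lambda_2}{2}I\Big\|_F\leq\frac{\sqrt n}{2}(\lambda_1-\lambda_2)\leq\frac{\pi\sqrt5}{2}\sqrt n\,L\leq4\sqrt n\,L .
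\]
Taking $L=0$, we see that affine functions depend only on $t$. Hence, $k=1$.
\end{proof}

\begin{theorem}\label{thm:spd}
Suppose that $f:\SPD\to\R$ satisfies A1 and A2. Then $\min_{s>0}f(sX)=f^*$ for every $X\in\SPD$. If $f$ is also $C^2$ and nonconstant, then $S$ is a connected hypersurface and
\begin{equation}\label{eq:det}
|\ln\det X-\ln\det X'|\leq16n\kappa+\sqrt{8n^{3/2}\kappa\,d(X,X')},\qquad X,X'\in S.
\end{equation}
If, in addition, $f$ is $C^\infty$, then $f=f^*+\varphi^2$ for a smooth real function $\varphi$ without critical points.
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{thm:leaf}. If $f$ is $C^2$, then $S$ is a connected submanifold of codimension at most one, by Theorem~\ref{thm:rank}. Codimension zero would make $S$ open and closed, and hence $f$ constant. Now \eqref{eq:det} follows from Theorem~\ref{thm:graph} with $D=4\sqrt n\,\kappa$. Since $\SPD$ is contractible, the last assertion follows from \cite[Theorem 1.2]{BCR}, recalled in the Introduction.
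\end{proof}

For example, the hypersurface $\{\tr X=1\}$ meets each ray exactly once. Yet it violates \eqref{eq:det} as one eigenvalue tends to zero, so it is not the set of minimizers of any $C^2$ function satisfying A1 and A2.

Finally, we determine how much the assumptions must be weakened to allow other problems.

\begin{theorem}\label{thm:sharp}
On $\SPD$, the following hold:
\begin{enumerate}
\item[i)] if $f$ is $C^2$, $\rank\hess f(Q)\geq2$ at some $Q\in S$, and A1 and A2 hold on $B(Q,R)$, then $\kappa\geq\max\{1,R/(16\sqrt n)\}$;
\item[ii)] if A2 and A3 hold with $L_1\leq1/(12\sqrt n)$, then every ray contains a global minimizer;
\item[iii)] there is a $C^\infty$ function $f$, with $I\in S$ and $\rank\hess f(I)=2$, whose minimizers miss a ray and which satisfies A2 and A3 with $L_1=2/\sqrt n$. For each $R>0$, it satisfies A1 and A2 on $B(I,R)$ with $\kappa=1+2R/\sqrt n$.
\end{enumerate}
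\end{theorem}

\begin{proof}
For item i), let $\lambda>0$ be an eigenvalue of $\hess f(Q)$. Expanding A2 to second order along a corresponding eigenvector gives $\lambda\geq\mu/2$. As $\lambda\leq L$, we have $\kappa\geq1$. Theorem~\ref{thm:rank} and Lemma~\ref{lem:spd} then give $R\leq5+12\sqrt n\,\kappa\leq16\sqrt n\,\kappa$. Item ii) follows from Theorem~\ref{thm:relaxed}, because $\frac13e^{5/(12\sqrt2)}<\frac12$.

For item iii), let $\nu=\lfloor n/2\rfloor$, and let $X_{11}$ denote the leading $\nu\times\nu$ block of $X$. Define
\[
b(X)=\ln\det X_{11},\qquad b_1=\frac{b}{\sqrt\nu},\qquad b_2=\frac{\ln\det X-b}{\sqrt{n-\nu}},\qquad f=\frac{b_1^2+b_2^2}{2}.
\]
Lower triangular congruences act transitively, and they change $b$ and $\ln\det X$ by additive constants. It therefore suffices to compute the derivatives of $b$ at $I$. If $V_{12}$ is the off-diagonal block of $V$, then
\[
b(e^{sV})=s\tr V_{11}+\frac{s^2}{2}\|V_{12}\|_F^2+\mathcal O(s^3).
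\]
Hence, at every point, $\grad b_1$ and $\grad b_2$ are orthonormal and $\|\hess b\|\leq1/2$. It follows that $\|\grad f\|^2=2f$, so A2 holds with $\mu=2$. Moreover,
\[
\hess f=db_1\otimes db_1+db_2\otimes db_2+\left(\frac{b_1}{\sqrt\nu}-\frac{b_2}{\sqrt{n-\nu}}\right)\hess b .
\]
This has rank two at $I$. Since $\nu$ and $n-\nu$ are at least $n/3$, it also gives
\[
\|\hess f\|\leq1+\frac{2}{\sqrt n}\|\grad f\| .
\]
The map $(b_1,b_2)$ is $1$-Lipschitz continuous and vanishes at $I$, so $\|\grad f\|\leq R$ on $B(I,R)$. Thus, on this ball we can take $\kappa=L=1+2R/\sqrt n$. Finally, the set $S=\{\det X_{11}=\det X=1\}$ misses the ray through $\diag(2,1,\ldots,1)$.
\end{proof}

\section{Conclusion}

We have shown that, on a homogeneous manifold, a globally PL function with Lipschitz continuous gradient attains its minimum on every Euclidean leaf. We classified the sets of minimizers up to a bounded error when the Euclidean factor is a line, and when the Hessian has maximal rank. On $\SPD$, this explains a feature of the determinant-based examples in \cite{BGLZ}: under the global assumptions, a solution can always be reached by rescaling. Any problem with a Hessian of rank two or more at a solution has a condition number that grows with the region on which the assumptions are imposed. These conclusions depend on the metric; for instance, they impose nothing under the flat log-Euclidean metric. We have not optimized the numerical constants, and we leave open the classification for ranks strictly between $0$ and $k$.

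\end{document}
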